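# Sharp Multiway Cheeger Inequalities from a Delayed Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering extracts $k$ clusters from a graph using the bottom of its Laplacian spectrum. It is known to beat the Cheeger bound when a later eigenvalue $\lambda_\ell$ is large, but the existing guarantee for the $k$-way conductance, $\phi_k=O(\ell k^6)\,\lambda_k/\sqrt{\lambda_\ell}$, deteriorates quickly with $k$. We determine the optimal factor for all $2\le k<\ell$: it is $\Theta(\ell-k+\sqrt{\log k})$. Once $\lambda_\ell/\lambda_k$ exceeds an absolute constant, the number of clusters drops out and only the delay $r=\ell-k$ matters:
$$\phi_k=O\Big(\min\big\{r\lambda_k/\sqrt{\lambda_\ell},\ \sqrt{\lambda_k\log(r+1)}\big\}\Big).$$
Both terms are optimal, and the clusters can be found in expected polynomial time.

## 1 Introduction

A basic question in the theory of unsupervised learning is what the spectrum of a similarity graph says about its clusters. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the normalized Laplacian, and let $\phi_k$ be the smallest conductance that $k$ disjoint sets can all achieve. In the worst case,
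$$\lambda_k/2\le\phi_k\le O\big(\sqrt{\lambda_k\log(k+1)}\big),$$
and neither side can be improved [7, 8]. Practitioners also look beyond $\lambda_k$, and trust a clustering more when the spectrum rises soon afterwards [17].

Kwok, Lau, Lee, Oveis Gharan and Trevisan [5] made this intuition quantitative. They proved $\phi_2=O(\ell)\lambda_2/\sqrt{\lambda_\ell}$, which is optimal, and deduced
$$\phi_k=O(\ell k^6)\,\lambda_k/\sqrt{\lambda_\ell}\qquad(\ell>k).\tag{1}$$
This bound is linear in $\lambda_k$, so it can be far below the Cheeger bound. However, it charges for every cluster, even those that are perfectly separated from the rest of the graph. To our knowledge, the correct dependence on $k$ and $\ell$ has remained open.

In this paper we show that the correct factor is $\ell-k+\sqrt{\log k}$. The second term is needed only when $\lambda_\ell$ is within a constant factor of $\lambda_k$. A gap that arrives $r$ places late therefore costs a factor $r$, however many clusters precede it. We assume nothing about cluster sizes or about how the graph was generated.

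The proof has two stages. The first peels off all but $O(r)$ of the clusters, one at a time, without accumulating error. The second finds the remaining clusters by a local search in which the number of clusters may vary and each cluster earns a reward that decays with its conductance.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the results and derives them from the two stages. Section 5 gives the algorithm and examples. The remaining proofs are in the appendices.

## 2 Problem Setup and Notations

A graph $G$ has a set $V$ of $n$ vertices and symmetric weights $w(x,y)\ge0$. Loops are allowed, and the degrees $\mu(x)=\sum_yw(x,y)$ are positive. Norms and inner products of functions are those of $\ell^2(\mu)$, and $\|f\|_S=\|f\mathbf 1_S\|$. We write $|\cdot|$ for the Euclidean norm. Let
$$\mathcal E(f)=\sum_{\{x,y\}}w(x,y)|f(x)-f(y)|^2,\qquad R(f)=\mathcal E(f)/\|f\|^2 .$$
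The Laplacian is $L=I-M$, where $M(x,y)=w(x,y)/\mu(x)$. Its quadratic form is $\mathcal E$, and its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Conductance.** For disjoint sets, $w(S,T)$ is the total weight between them. Put $\partial S=w(S,V\setminus S)$ and $\phi(S)=\partial S/\mu(S)=R(\mathbf 1_S)$. The $k$-way conductance is
$$\phi_k=\min\Big\{\max_i\phi(S_i):\ S_1,\dots,S_k\text{ disjoint and nonempty}\Big\}.$$
A nonempty set is *minimal* if no nonempty subset has smaller conductance. A *best subset* of a set is a nonempty subset of least conductance. It is minimal, and can be computed by maximum flows [4, 6].

**Counting slow functions.** For $D\subseteq V$, let $s(D)$ be the largest number of nonzero functions with disjoint supports in $D$ and with $R<1/8$. This count is monotone in $D$ and superadditive over disjoint sets.

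**Two standard facts.** An edge meets at most two of a family of disjoint supports. Hence
$$\mathcal E\Big(\sum_if_i\Big)\le2\sum_i\mathcal E(f_i)\quad\text{for disjointly supported }f_i.\tag{2}$$
For $f\ge0$, Cauchy–Schwarz gives
$$\int_0^\infty2t\,\partial\{f>t\}\,dt=\sum_{\{x,y\}}w(x,y)|f(x)^2-f(y)^2|\le\sqrt{2\mathcal E(f)}\,\|f\|.\tag{3}$$

## 3 Related Work

**Higher-order Cheeger inequalities.** Lee, Oveis Gharan and Trevisan [7] proved $\phi_k\lesssim k^2\sqrt{\lambda_k}$. They, and independently Louis, Raghavendra, Tetali and Vempala [10], obtained conductance $O(\sqrt{\lambda_k\log k})$ for a constant fraction of $k$ sets. Li [8] recently proved this sharp bound for exactly $k$ sets, using minimum-cut improvement and adaptive projections. None of these bounds improves when later eigenvalues are large.

**Bounds that use later eigenvalues.** Inequality (1) is Corollary 1.3(i) of [5], and Liu [9] proved its analogue on manifolds. The argument rounds $k$ disjointly supported functions separately. Better localization of these functions would reduce the power of $k$, but would leave the factor $\ell$.

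If one accepts fewer sets, [5] also gives $\phi_{(1-\delta)k}\lesssim\frac{\ell\log^2k}{\delta^8k}\lambda_k/\sqrt{\lambda_\ell}$. Section 4.3 of [7] finds $(1-3\delta)k$ sets of conductance $O(\sqrt{\lambda_k/\delta^3})$, provided $\lambda_{(1+\delta)k}/\lambda_k$ exceeds a multiple of $\delta^{-9}\log^2k$. We need only a constant ratio, and we find all $k$ sets.

**Separation conditions.** Davies [3] derived metastable sets from a gap between consecutive eigenvalues, with errors depending on their number. Analyses of spectral clustering with $k$-means [11, 15] assume that $\lambda_{k+1}$ is large compared with the $k$-way conductance, so good clusters are part of the hypothesis. Our hypotheses involve only the spectrum.

**Techniques we borrow.** Our rounding lemma combines the step-function argument of [5] with the dyadic truncation used in capacity inequalities [12]. Localization to cones and random rounding of the spectral embedding come from [7, 10]. The trace estimate in Appendix A.3 is a form of the local-to-global correlation argument of [2]. Splitting clusters until they expand internally goes back to [14, 16], and the resolvent we use is the personalized PageRank operator [1].

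## 4 Main Result

Throughout, $k<\ell\le n$, $\lambda_\ell>0$ and $r=\ell-k$.

**Theorem 1.** *There is an absolute constant $C_0$ such that every graph with $\lambda_\ell\ge C_0\lambda_k$ satisfies*
$$\phi_k\lesssim\min\Big\{\frac{r\,\lambda_k}{\sqrt{\lambda_\ell}},\ \sqrt{\lambda_k\log(r+1)}\Big\}.$$

**Remark 1.** The first term replaces the factor $\ell k^6$ of (1) by $\ell-k$. The second replaces the $\log k$ of the sharp higher-order Cheeger inequality by $\log(r+1)$. Both are independent of $k$ for fixed $r$. We have not optimized constants, and our $C_0$ is large.

Without any gap assumption we obtain the following.

**Corollary 1.** *For every graph and every $k\ge2$,*
$$\phi_k\lesssim\big(\ell-k+\sqrt{\log k}\big)\frac{\lambda_k}{\sqrt{\lambda_\ell}}.$$

These bounds are optimal. The next proposition is proved in Appendix B.

**Proposition 1.** *(i) For all $2\le k<\ell$, some graph has $\lambda_k>0$ and $\phi_k\gtrsim(r+\sqrt{\log k})\lambda_k/\sqrt{\lambda_\ell}$.*

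*(ii) Let $r$ exceed a suitable absolute constant. For every $k\ge2$, some graph with $\lambda_\ell\ge C_0\lambda_k>0$ has $\phi_k\gtrsim r\lambda_k/\sqrt{\lambda_\ell}$. For every $k\ge r$, some such graph has $\phi_k\gtrsim\sqrt{\lambda_k\log(r+1)}$.*

Moreover, only $O(r)$ of the clusters pay for the delay.

**Theorem 2.** *If $\lambda_\ell\ge C_0\lambda_k$, there are at least $k-200(r-1)$ disjoint sets of conductance $\lesssim\lambda_k/\sqrt{\lambda_\ell}$.*

### 4.1 Peeling and Completion

We first rescale time so that $\lambda_\ell$ becomes a constant. Put $\Lambda=\lambda_\ell$ and
$$P=(I+L/\Lambda)^{-1}=\frac{\Lambda}{1+\Lambda}\sum_{j\ge0}\Big(\frac M{1+\Lambda}\Big)^j .$$
This matrix is stochastic and reversible for $\mu$. Let $\tilde G$ be the graph with weights $\mu(x)P(x,y)$. It has the same degrees as $G$, and its eigenvalues are $\tilde\lambda_i=\lambda_i/(\lambda_i+\Lambda)$. In particular, $\tilde\lambda_k\le\lambda_k/\lambda_\ell$ and $\tilde\lambda_\ell=1/2$.

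**Lemma 1 (transfer).** *If $\tilde G$ has $m$ disjoint sets of conductance at most $\varepsilon\le1/8$, then $G$ has $m$ disjoint sets of conductance $\lesssim\varepsilon\sqrt\Lambda$.*

The two stages are as follows. Set $\kappa=3\cdot10^{12}$ and $C_0=16\kappa$.

**Proposition 2 (peeling).** *Suppose a graph has $\lambda_k\le\rho$ and $\lambda_{k+r}\ge1/2$, where $0<\rho\le1/C_0$. Then for some $0\le N\le\min\{k,200(r-1)\}$ it has $k-N$ disjoint sets of conductance at most $\kappa\rho$. The complement $D$ of their union satisfies $s(D)\le N+r-1$, and supports an $N$-dimensional space of functions with $R\le2\cdot10^4\rho$.*

**Proposition 3 (completion).** *Let $D\subseteq V$ support a $q$-dimensional space $U$ of functions with $R\le\lambda$. Let $1\le p\le q$ and $H>0$, and suppose $D$ contains $q-p$ disjoint sets of conductance at most $H$. Assume that*
$$\text{(a) }\ H\ge\sqrt{\lambda\log(p+1)}\qquad\text{or}\qquad\text{(b) }\ H\ge(s(D)+p)\lambda .$$
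*Then $D$ contains $q$ disjoint sets of conductance $\lesssim H$.*

Conductance is always measured in the whole graph. These three statements are proved in Appendix A.

**Proof of Theorems 1 and 2.** If $\lambda_k=0$, take $k$ connected components. Otherwise let $\rho=\lambda_k/\lambda_\ell$ and apply Proposition 2 to $\tilde G$. By Lemma 1, $G$ has $k-N$ disjoint sets of conductance $\lesssim\rho\sqrt\Lambda=\lambda_k/\sqrt{\lambda_\ell}\le\sqrt{\lambda_k}$. This proves Theorem 2, and also Theorem 1 when $N=0$.

Suppose $N\ge1$. Apply Proposition 3(a) to $G$, with domain $V$, $q=k$, $p=N$, and $H$ a large constant multiple of $\sqrt{\lambda_k\log(N+1)}$. As $N\le200r$, we get
$$\phi_k\lesssim\sqrt{\lambda_k\log(r+1)}.\tag{4}$$

Next apply Proposition 3(b) to $\tilde G$, with the domain and space from Proposition 2 and with $q=p=N$. Together with the peeled sets, this gives $k$ disjoint sets of conductance at most $C'r\rho$ in $\tilde G$, for an absolute constant $C'$.

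If $C'r\rho\le1/8$, Lemma 1 gives $\phi_k\lesssim r\lambda_k/\sqrt{\lambda_\ell}$. Otherwise $\log(r+1)\le r\lesssim r^2\rho$, and the same bound follows from (4). ∎

**Proof of Corollary 1.** By Theorem 1 we may assume $\lambda_\ell<C_0\lambda_k$. Then
$$\phi_k\lesssim\sqrt{\lambda_k\log(k+1)}\lesssim\sqrt{\log k}\,\lambda_k/\sqrt{\lambda_\ell}.$$
The first inequality is Li's theorem [8]. It is also the case $D=V$, $p=q=k$ of Proposition 3(a). ∎

## 5 Algorithm and Examples

### 5.1 Finding the clusters

The proofs are constructive. As usual for spectral methods, we treat real arithmetic, eigendecomposition and Gaussian sampling as exact.

> **Algorithm 1 (Peel and complete).** Input: $G,k,\ell$ with $\lambda_\ell\ge C_0\lambda_k>0$.
>
> 1. Form $\tilde G$ and peel off sets as in Appendix A.3.
> 2. Transfer these sets to $G$. If there are fewer than $k$, complete them by the local search of Appendix A.4.
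> 3. Separately, complete the peeled sets inside $\tilde G$. If all conductances are at most $1/8$, transfer the result to $G$.
> 4. Return the better family.

Peeling takes at most $k$ rounds, each with at most $n$ best-subset computations and eigenvalue tests. The local search makes $O(k)$ moves. Each move is found by scanning level sets, or by a random trial that succeeds with constant probability and whose outcome can be checked. The bounds of Theorem 1 and Corollary 1 are therefore attained in expected polynomial time.

Since $\lambda_k\le2\phi_k$, Algorithm 1 approximates $\phi_k$ within a factor $O(r/\sqrt{\lambda_{k+r}})$. If the gap assumption fails, then $\phi_k\gtrsim\lambda_{k+r}$, and any $k$ disjoint sets are within a factor $O(1/\lambda_{k+r})$. So there is a constant-factor approximation for every $k$ whenever $\lambda_{k+O(1)}=\Omega(1)$. Inequality (1) gives this only for bounded $k$.

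### 5.2 Extremal graphs

The factor $r$ is attained by a cycle together with $k-2$ isolated clusters. The logarithmic factors are attained by a noisy hypercube, as in [7], together with isolated clusters.

As in [5, 7, 8], our sets need not cover $V$. This is necessary, as an example in the spirit of [10] shows. Take $k\ge2$ vertices with unit loops, and join each to a hub by an edge of weight $\varepsilon\le1/k$. Then $\lambda_k\le2\varepsilon$ and $\lambda_{k+1}\ge1$. In any partition into $k$ nonempty parts, the part containing the hub has conductance $\gtrsim k\varepsilon$.

## 6 Conclusion

We determined, up to an absolute constant, the best factor relating $\phi_k$ to $\lambda_k/\sqrt{\lambda_\ell}$ for all $2\le k<\ell$. Under a constant gap, a problem with $k$ clusters reduces to one with $O(\ell-k)$ clusters, and the worst-case guarantees depend only on that smaller number. It remains open whether the usual $k$-means rounding attains these bounds, and whether they can be attained in nearly linear time.

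## Appendix A. Proof of Lemma 1 and Propositions 2 and 3

### A.1 Rounding functions to sets

Let $f$ be a real function and $I$ an interval of length $a$. Let $d_I(x,y)$ be the length of the part of $I$ lying between $f(x)$ and $f(y)$. Define
$$\mathcal E_I=\sum_{\{x,y\}}w(x,y)d_I(x,y)^2,\qquad\eta_I(t)=\operatorname{dist}(t,\mathbb R\setminus I),\qquad f_I=\eta_I\circ f .$$
Then $\mathcal E(f_I)\le\mathcal E_I$. For intervals with disjoint interiors, the functions $f_I$ have disjoint supports and $\sum_I\mathcal E_I\le\mathcal E(f)$.

Between $f(x)$ and $f(y)$ we have $\eta_I\le f_I(x)+d_I(x,y)$. Therefore
$$\int\eta_I(t)\,\partial\{f>t\}\,dt\le\sum_{\{x,y\}}w(x,y)\,d_I(x,y)\big(f_I(x)+d_I(x,y)\big)\le\sqrt{\mathcal E_I}\,\|f_I\|+\mathcal E_I .$$
Since $\int\eta_I=a^2/4$, some $t\in I$ satisfies
$$\partial\{f>t\}\le4a^{-2}\big(\sqrt{\mathcal E_I}\,\|f_I\|+\mathcal E_I\big).\tag{5}$$

**Proof of Lemma 1.** Let $S$ be one of the sets. Put $f=P\mathbf 1_S\in[0,1]^V$ and $b=\langle\mathbf 1_S,(I-P)\mathbf 1_S\rangle\le\varepsilon\mu(S)$. Then
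$$\sum_{x\in S}\mu(x)(1-f(x))=\sum_{x\notin S}\mu(x)f(x)=b .$$
From $LP=\Lambda(I-P)$ and $0\preceq P\preceq I$ we get $\mathcal E(f)\le\Lambda b$.

Apply (5) to the interval $[1/2,3/4]$. Here $f_I\le|f-\mathbf 1_S|\le1$, so $\|f_I\|^2\le2b$. As $\Lambda\le2$, we obtain $T=\{f>t\}$ with $t\in[1/2,3/4]$ and $\partial T\lesssim\sqrt\Lambda\,b$. Also $\mu(S\setminus T)\le4b\le\mu(S)/2$, so $\phi(T)\lesssim\varepsilon\sqrt\Lambda$. The sets $T$ are disjoint because the functions $P\mathbf 1_S$ sum to at most $1$. ∎

A *ladder* for $f\ge0$ is a sequence of *rungs* $T_j=\{f>t_j\}$, $j\in\mathbb Z$, with $t_j\in[2^j,2^{j+1}]$. Every ladder satisfies
$$f^2/16\le\sum_j4^j\mathbf 1_{T_j}\le2f^2.\tag{6}$$
At a vertex with $f(x)>0$, the lower bound comes from the single index $j$ with $2^{j+1}<f(x)\le2^{j+2}$. Let $\operatorname{Per}(f)$ be the minimum of $\sum_j4^j\partial T_j$ over ladders.

**Lemma 2.** *For $f\ge0$ and $s=s(\operatorname{supp}f)$,*
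$$\operatorname{Per}(f)\le\min\big\{\sqrt{\mathcal E(f)}\,\|f\|,\ 64(s+1)\mathcal E(f)\big\}.$$

*Proof.* The first bound follows from (3), since $\int_{2^j}^{2^{j+1}}2t\,dt=3\cdot4^j$.

For the second, divide $[2^j,2^{j+1}]$ into $2(s+1)$ equal intervals, and let $\mathcal E_j$ be the sum of their $\mathcal E_I$. By the definition of $s$, all but $s$ of them satisfy $\|f_I\|^2\le8\mathcal E_I$. One of these has $\mathcal E_I\le\mathcal E_j/(s+1)$. For that interval, (5) gives a rung with
$$4^j\partial T_j\le64(s+1)^2\mathcal E_I\le64(s+1)\mathcal E_j.$$
Sum over $j$. ∎

**Lemma 3.** *Let $S$ be minimal.*

*(i) If $S=T\sqcup T'$ with $T\neq\emptyset$, then $\phi(T)\le\phi(S)+2w(T,T')/\mu(T)$.*

*(ii) Every set $T$ satisfies $\partial(T\setminus S)\le\partial T+\phi(S)\mu(T\cap S)$.*

*Proof.* For (i), combine $\partial T+\partial T'=\partial S+2w(T,T')$ with $\partial T'\ge\phi(S)\mu(T')$. For (ii), combine the cut inequality $\partial(T\setminus S)+\partial(S\setminus T)\le\partial T+\partial S$ with $\partial(S\setminus T)\ge\phi(S)\mu(S\setminus T)$. ∎

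### A.2 Spectral embeddings

Let $f_1,\dots,f_N$ be orthonormal with $R(f_i)\le\lambda$, and put $F=(f_1,\dots,f_N)$, so that $\mathcal E(F)\le\lambda N$. Let $u=F/|F|$, chosen as any unit vector where $F=0$. Write $\nu(x)=\mu(x)|F(x)|^2$ and $c_{xy}=\langle u(x),u(y)\rangle$. Orthonormality gives
$$\nu(V)=N,\qquad\sum_y\nu(y)c_{xy}^2=1\quad\text{for every }x.\tag{7}$$
We also have the identity
$$|F(x)-F(y)|^2=(|F(x)|-|F(y)|)^2+2|F(x)||F(y)|(1-c_{xy}).\tag{8}$$

The next lemma is a variant of the rounding in [7, 10].

**Lemma 4.** *For an absolute constant $c_0\in(0,1]$, there are between $c_0N$ and $N$ disjointly supported functions $0\le\psi_a\le|F|$ with $\|\psi_a\|^2\ge c_0$ and $\sum_a\mathcal E(\psi_a)\lesssim\lambda N\log(N+1)$.*

*Proof.* Let $z,z'$ be standard Gaussians with correlation $c$. If $\theta$ has normalized Hermite coefficients $\hat\theta_j$, then $\mathbb E\,\theta(z)\theta(z')=\sum_j\hat\theta_j^2c^j$ [13, Chapter 11]. For even $\theta$, it follows that $\operatorname{Cov}(\theta(z),\theta(z'))\le c^2\,\mathbb E\theta(z)^2$. For Lipschitz $\theta$, the inequality $1-c^j\le j(1-c)$ gives
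$$\mathbb E(\theta(z)-\theta(z'))^2\le2(1-c)\,\mathbb E\theta'(z)^2.$$

Choose $t$ with $\Pr(|z|>t)=1/(4N)$, so that $1\le t^2\lesssim\log(N+1)$. Let $\chi(z)=\min\{1,t(|z|-t)_+\}$. Then $\mathbb E\chi^2\le1/(4N)$ and $\mathbb E\chi'^2\le t^2/(4N)$. The usual Gaussian tail bounds give $\Pr(\chi=1)\gtrsim1/N$.

Take independent standard Gaussian vectors $g_1,\dots,g_N$ in $\mathbb R^N$ and set
$$\xi_a=|F|\,\chi(\langle u,g_a\rangle),\qquad\psi_a=\big(\xi_a-\max_{b\ne a}\xi_b\big)_+ ,$$
where an empty maximum is $0$. The $\psi_a$ have disjoint supports.

*Energy.* At most two $\psi_a$ change along an edge, each by at most $2\max_b|\xi_b(x)-\xi_b(y)|$. So $\sum_a\mathcal E(\psi_a)\le8\sum_a\mathcal E(\xi_a)$. Assume $|F(y)|\le|F(x)|$, put $\chi_x=\chi(\langle u(x),g_a\rangle)$, and write
$$\xi_a(x)-\xi_a(y)=(|F(x)|-|F(y)|)\chi_x+|F(y)|(\chi_x-\chi_y).$$
By (8), its expected square is at most $t^2|F(x)-F(y)|^2/N$. Hence $\mathbb E\sum_a\mathcal E(\psi_a)\le8t^2\lambda N$.

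*Mass.* By independence, $\psi_a(x)=|F(x)|$ with probability at least $\frac34\Pr(\chi=1)$. Thus $\mathbb E\|\psi_a\|^2\gtrsim1$. Moreover,
$$\|\psi_a\|^2\le\nu\{x:|\langle u(x),g_a\rangle|>t\}.$$
The right side has mean $1/4$. By the covariance bound and (7), its variance is at most $1/4$.

The Paley–Zygmund inequality now shows that $\|\psi_a\|^2\gtrsim1$ with probability $\gtrsim1$. The number of such indices $a$ is at most $N$ and has mean $\gtrsim N$, so it is $\gtrsim N$ with probability $\gtrsim1$. By Markov's inequality with a large constant, the energy bound holds simultaneously with probability $\gtrsim1$. ∎

### A.3 Proof of Proposition 2

Write $\mathcal E_S$ for the energy of the edges inside $S$. Call $S$ an *atom* if $\phi(S)\le\kappa\rho$ and
$$\|f\|_S^2\le2048\,\mathcal E_S(f)\quad\text{whenever }f\perp\mathbf 1_S.\tag{9}$$
Note that $\kappa\rho\le1/16$.

Suppose we have $k-N$ disjoint atoms, with union $Z$ and complement $D$. Initially $N=k$. We show that $D$ has the two stated properties, and that it contains another atom if $N\ge\max\{1,200(r-1)\}$. Iterating proves the proposition.

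**The remaining space.** The span of the first $k$ eigenfunctions has an $N$-dimensional subspace orthogonal to the indicators of the atoms. A unit vector $f$ in it has $\|f\|_Z^2\le2048\rho\le1/2$ by (9). Therefore
$$\mathcal E(f\mathbf 1_D)\le2\mathcal E(f)+4\|f\|_Z^2\le8194\rho .$$
So the functions $f\mathbf 1_D$ form an $N$-dimensional space with $R\le\lambda:=2\cdot10^4\rho\le10^{-4}$. This bound does not depend on the number of atoms, which is why errors do not accumulate.

**The remaining spectrum.** Restrict $\mathcal E$ to functions supported in $D$, and let $\Pi$ project onto its eigenvalues below $1/4$. By (2), the range of $\Pi$ and the indicators of the atoms span a space with $R<1/2$. That space has dimension at most $k+r-1$. Using (2) again for the first inequality,
$$s(D)\le\operatorname{rank}\Pi\le N+r-1.\tag{10}$$

From now on assume $N\ge\max\{1,200(r-1)\}$, so that $\operatorname{rank}\Pi\le1.005N$. Form $F$ from an orthonormal basis of the remaining space, and use the notation of A.2.

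**The embedding concentrates near lines.** Let $\Phi=F\otimes u$, so that $\langle\Phi(x),\Phi(y)\rangle=|F(x)||F(y)|c_{xy}^2$. By (8) and $1-c^2\le2(1-c)$, we have $\mathcal E(\Phi)\le2\lambda N$.

Let $\Gamma$ be the positive semidefinite operator on $\ell^2(D,\mu)$ with kernel $\langle\Phi(x),\Phi(y)\rangle$. Summing over the coordinates of $\Phi$,
$$\operatorname{tr}(\Pi\Gamma)\ge N-4\mathcal E(\Phi)\ge(1-8\lambda)N.$$
By Cauchy–Schwarz,
$$\sum_{x,y}\nu(x)\nu(y)c_{xy}^4=\operatorname{tr}\Gamma^2\ge\frac{(1-8\lambda)^2N^2}{1.005N}\ge0.99N .$$
Put $\varepsilon(x)=\sum_y\nu(y)c_{xy}^2(1-c_{xy}^2)$. By (7), $\sum_x\nu(x)\varepsilon(x)\le0.01N$.

Call $x$ *good* if $F(x)\ne0$ and $\varepsilon(x)\le0.04$. The good vertices have $\nu$-mass at least $0.75N$. By (7), each good $x$ satisfies
$$\nu\{y:|c_{xy}|>\tfrac12\}\le1+4\varepsilon(x)\le1.16,\qquad\nu\{y:c_{xy}^2\ge0.9\}\ge1-10\varepsilon(x)\ge0.6.\tag{11}$$

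**One cone holds a single cluster.** Let $X$ be a maximal set of good vertices with pairwise $|c_{xx'}|\le1/2$. By (11), $|X|\ge0.75N/1.16\ge0.64N$. For $x\in X$ let
$$\psi_x=\big(|\langle u(x),F\rangle|-\tfrac{\sqrt3}2|F|\big)_+,\qquad K_x=\operatorname{supp}\psi_x\subseteq D .$$
Vertices of $K_x$ are embedded at an angle below $30^\circ$ from the line of $u(x)$, and these lines are at least $60^\circ$ apart. So the cones $K_x$ are disjoint. By (11),
$$\|\psi_x\|^2\ge0.6\big(\sqrt{0.9}-\tfrac{\sqrt3}2\big)^2\ge1/250.$$

Each $\psi_x$ is a $2$-Lipschitz function of $F$, and at most two of them change along an edge. Hence $\sum_x\mathcal E(\psi_x)\le8\lambda N$, and at most $0.04N$ of them have energy above $200\lambda$. So at least $0.6N$ of them have $R(\psi_x)\le5\cdot10^4\lambda$.

If all of these had $s(K_x)\ge2$, then $s(D)\ge1.2N$, contradicting (10). Fix one with $s(K_x)\le1$.

**Its best subset is an atom.** Let $S$ be a best subset of $K_x$. By Lemma 2 and (6), some nonempty rung of $\psi_x$ has conductance at most $2048R(\psi_x)\le\kappa\rho$. Hence $\phi(S)\le\kappa\rho\le1/16$.

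Let $T\subset S$ with $0<\mu(T)\le\mu(S)/2$. Since $s(K_x)\le1$, one of $T$ and $S\setminus T$ has conductance at least $1/8$. Lemma 3(i) then gives $w(T,S\setminus T)\ge\mu(T)/32$.

Finally let $f\perp\mathbf 1_S$, and let $a$ be a $\mu$-median of $f$ on $S$. Apply (3), using only the edges inside $S$, to $(f-a)_+$ and $(f-a)_-$. This gives $\|(f-a)_\pm\|_S^2\le2048\,\mathcal E_S((f-a)_\pm)$. Adding the two,
$$\|f\|_S^2\le\|f-a\|_S^2\le2048\,\mathcal E_S(f),$$
which is (9).

An algorithm need not compute $s(K_x)$. It can test the best subset of every cone, since (9) is an eigenvalue condition. ∎

### A.4 Proof of Proposition 3

Define $A$ by $e^{-A}=c_0/8$. Let $h=BH$, where $B\ge1$ is an absolute constant fixed at the end. Implicit constants below do not depend on $B$. Give each nonempty set the reward
$$\omega(S)=\exp\big(-(\phi(S)/h-1)_+\big).$$

We maintain a family of at most $q$ disjoint subsets of $D$, starting with the given $q-p$ sets, each of reward $1$. Before each move we replace every member by a best subset. This makes all members minimal and does not lower the reward.

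We stop when the family has $q$ members, all of conductance at most $(A+2)h$. We show that otherwise some move raises the total reward by at least $e^{-A}/20$. The total is at most $q$, so the search stops after $O(q)$ moves, which proves the proposition.

Call a member *core* if its conductance is at most $(A+1)h$, that is, if its reward is at least $e^{-A}$. Let there be $q-N$ core sets, with union $Z$. Since we have not stopped, $N\ge1$. The total reward lies between $q-p$ and $q-N+Ne^{-A}$, so $N\le2p$. Choose orthonormal $f_1,\dots,f_N\in U$ orthogonal to the indicators of all core sets.

**The splitting move.** Suppose a level set $\{f_i>t\}$ or $\{f_i<t\}$ divides a core set $S$ into parts $T,T'$ with
$$w(T,T')<\tfrac h6\min\{\mu(T),\mu(T')\}.$$
By Lemma 3(i), both parts have reward at least $e^{-1/3}\omega(S)$. Replace $S$ by them. If the family had $q$ members, also discard one of conductance above $(A+2)h$; its reward is below $\omega(S)/e$. The gain is at least
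$$(2e^{-1/3}-1-e^{-1})\,\omega(S)\ge e^{-A}/20 .$$

From now on assume that no splitting move exists.

**The functions avoid the core.** Let $f$ be one of the $f_i$, and let $(T_j^+)$ and $(T_j^-)$ be optimal ladders for $f_+$ and $f_-$. Under either (a) or (b), Lemma 2 gives $\operatorname{Per}(f_\pm)\lesssim H$.

For a core set $S$, let $m_S$ be the sum of $4^j\mu(T_j^\pm\cap S)$ over the rungs that contain at most half the measure of $S$. Since there is no splitting move,
$$\sum_Sm_S\le\frac6h\big(\operatorname{Per}(f_+)+\operatorname{Per}(f_-)\big)\lesssim\frac1B .$$

We claim $\|f\|_S^2\lesssim m_S$. Let $a$ be a median of $f$ on $S$, and assume $a\ge0$ by symmetry. Then $m_S$ counts every $T_j^-$, and every $T_j^+$ with $2^j\ge a$. By the observation following (6),
$$\|f_-\|_S^2+\|f\mathbf 1_{\{f\ge4a\}}\|_S^2\le16m_S .$$
The rest of $\|f\|_S^2$ is at most $16a^2\mu(S)$. Since $f\perp\mathbf 1_S$,
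$$a\mu(S)/2\le\langle f_+,\mathbf 1_S\rangle=\langle f_-,\mathbf 1_S\rangle\le\sqrt{\mu(S)}\,\|f_-\|_S .$$
So $a^2\mu(S)\le4\|f_-\|_S^2$, which proves the claim. Summing over $S$ and $i$,
$$\sum_i\|f_i\|_Z^2\lesssim N/B.\tag{12}$$

**The replacement move.** Apply Lemma 4 to $f_1,\dots,f_N$. The resulting $\psi_a$ have disjoint supports in $D$. With (12), they satisfy
$$\sum_a\mathcal E(\psi_a)\lesssim\lambda N\log(N+1),\qquad\sum_a\|\psi_a\|_Z^2\lesssim\frac NB,\qquad\sum_as(\operatorname{supp}\psi_a)\le s(D).$$
In each sum, at most a quarter of the terms exceed four times the average. So at least $c_0N/4$ of the functions satisfy all of
$$\mathcal E(\psi)\lesssim\lambda\log(N+1),\qquad\|\psi\|_Z^2\lesssim1/B,\qquad s(\operatorname{supp}\psi)\lesssim s(D)/N .$$

For such a $\psi$ we have $\operatorname{Per}(\psi)\lesssim H\|\psi\|^2$. To see this, recall that $\|\psi\|^2\ge c_0$ and $N\le2p$. In case (a), use the first bound of Lemma 2. In case (b), use the second bound together with
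$$\Big(\frac{s(D)}N+1\Big)\lambda\log(N+1)\le(s(D)+N)\lambda\le2H .$$
Thus the logarithmic cost of making many functions is offset by their sharing the count $s(D)$.

Also $h\|\psi\|_Z^2\lesssim H\|\psi\|^2$. By (6), an optimal ladder for $\psi$ therefore has a nonempty rung $T$ with
$$\partial T+h\,\mu(T\cap Z)\le C_1H\mu(T),$$
where $C_1\ge1$ is an absolute constant.

Now fix $B=2(A+1)C_1$. Then $\mu(T\cap Z)\le\mu(T)/2$. Applying Lemma 3(ii) to each core set in turn,
$$\partial(T\setminus Z)\le\partial T+(A+1)h\,\mu(T\cap Z)\le(A+1)C_1H\mu(T)\le h\,\mu(T\setminus Z).$$
So $T\setminus Z$ has reward $1$.

We have found between $c_0N/4$ and $N$ disjoint sets of reward $1$ in $D\setminus Z$. Replace all non-core members by them. The family still has at most $q$ members, and the gain is at least $c_0N/4-Ne^{-A}\ge e^{-A}$. ∎

## Appendix B. Proof of Proposition 1

Below, an isolated vertex carries a unit loop.

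**Cycles.** Take a cycle on $r+2$ vertices and $k-2$ isolated vertices, so that $n=\ell$. Then
$$0<\lambda_k=1-\cos\frac{2\pi}{r+2}\lesssim r^{-2},\qquad\lambda_\ell\ge1.$$
Among any $k$ disjoint nonempty sets, two contain no isolated vertex, so they are proper subsets of the cycle. Hence
$$\phi_k\ge\frac1{r+2}\gtrsim\frac{r\lambda_k}{\sqrt{\lambda_\ell}}.$$
For large $r$ we also have $\lambda_\ell\ge C_0\lambda_k$. This proves the first claim of (ii). It also proves (i) when $k\le3$ or $r\ge\sqrt{\log k}$.

**Noisy hypercubes.** Let $3\le d\le k-1$ and $\varepsilon=1/\log d$. On $\{\pm1\}^d$, let $w(x,y)$ be the probability of reaching $y$ from $x$ when each coordinate flips independently with probability $\varepsilon/2$. The Laplacian eigenvalues are $1-(1-\varepsilon)^i$, with multiplicity $\binom di$. Add $k-1-d$ isolated vertices, so that $\lambda_k=\varepsilon$.

By hypercontractivity [13, Chapter 9], a subset $S$ of the cube with density $\alpha$ satisfies $1-\phi(S)\le\alpha^{\varepsilon/(2-\varepsilon)}$. Among any $k$ disjoint nonempty sets, at least $d+1$ lie inside the cube, and one of these has $\alpha\le1/d$. Therefore
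$$\phi_k\ge1-e^{-1/2}\ge\tfrac13\sqrt{\lambda_k\log d}.\tag{13}$$

For the remaining case of (i), let $k\ge4$ and $r<\sqrt{\log k}$, and take $d=k-1$. Then $\ell\le2k\le2^d=n$. The claim follows from (13), because $\sqrt{\lambda_k}\ge\lambda_k/\sqrt{\lambda_\ell}$.

For the second claim of (ii), let $j=\lceil2C_0\rceil$ and $d=\lfloor r^{1/j}\rfloor$. For large $r$ and $k\ge r$, we have $3\le d\le k-1$, $j\varepsilon\le1$ and $k+r\le n$. Fewer than $d^j\le r$ eigenvalues belong to the levels $2\le i<j$. Hence
$$\lambda_{k+r}\ge1-(1-\varepsilon)^j\ge j\varepsilon/2\ge C_0\lambda_k .$$
Since $j$ is an absolute constant, $\log d\gtrsim\log(r+1)$, and (13) completes the proof. ∎
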